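# A Strongly Asymptotically Optimal Agent for Every Discount Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner is strongly asymptotically optimal if the value of its policy converges almost surely to the optimal value. Cohen, Catt, and Hutter achieved this in all computable environments for agents with a bounded horizon, and tentatively conjectured that it is impossible with an unbounded one. We disprove the conjecture. Our agent, the Thrifty Reinforcement Learner (Thrift), is strongly asymptotically optimal for every summable discount function, every countable environment class, and every positive prior. It abandons exploratory expeditions at random, with odds proportional to the value that the next step would forfeit. We also bound, for all $\varepsilon$ at once, the number of effective horizons in which Thrift is ever $\varepsilon$-suboptimal. The bound is nearly linear in the inverse prior weight of the true environment. Its dependence on $\varepsilon$ is $\exp(O(1/\varepsilon))$ in general and $\exp(O(\ln^2(1/\varepsilon)))$ for bounded horizons. Among bounds polynomial in the inverse prior weight and inverse failure probability, the first rate is optimal for every unbounded horizon, and the second for geometric discounting.

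## 1 Introduction

> *"If at first you don't succeed, try, try again. Then quit."* –attributed to W. C. Fields

This advice leaves out when to quit. The question matters for a reinforcement learner that may be in any computable environment. Some hypotheses can only be tested by a long and costly sequence of actions, so the agent must sometimes finish such a sequence. Yet whenever it is likely to finish one, its policy has a low value. *Strong asymptotic optimality* requires that, with probability 1, the shortfall from the optimal value tends to zero. The agent must therefore keep finishing expeditions while expecting to spend almost nothing on them.

Lattimore and Hutter [2011] proved that, for computable discount functions, deterministic policies cannot do this. For the discount $\gamma_t=1/(t(t+1))$, they cannot even achieve *weak* asymptotic optimality, which is convergence in Cesàro average. BayesExp is weakly asymptotically optimal when the effective horizon grows sublinearly [Lattimore, 2013]. Thompson sampling converges in mean for general discount functions, but need not converge almost surely [Leike et al., 2016].

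The closest work to ours is that of Cohen, Catt, and Hutter [2019]. Their agent Inq is strongly asymptotically optimal if the horizon is bounded and the prior has finite entropy. They asked whether any agent could be so with an unbounded horizon, and tentatively suspected not. More recently, Kim and Lee [2026] gave a model-free agent that is almost surely asymptotically $\varepsilon$-optimal for a preset $\varepsilon$, with discounts that decay at least geometrically.

We remove the assumptions on both the horizon and the prior. The difficulty is that Inq must win a coin toss with a small success probability at each step of an expedition, so its chance of finishing decays exponentially with the length. Our agent's chance of finishing depends on the expedition's *cost* instead. We show that if the agent underestimates the optimal value, then some expedition of bounded cost exposes the error, however many steps it takes.

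Our result is also quantitative. Polynomial sample-complexity bounds are known in general environments when the discount is geometric and the accuracy $\varepsilon$ is given to the agent [Lattimore et al., 2013; Lattimore and Hutter, 2014]. Our bound holds for all $\varepsilon$ simultaneously, like the uniform-PAC bounds of Dann et al. [2017] for finite episodic Markov decision processes. We show that in general environments this uniformity has a superpolynomial cost. We find the order of its exponent for all unbounded horizons and for geometric discounting.

Section 2 fixes notation and Section 3 defines Thrift. Section 4 proves strong asymptotic optimality and the mistake bound. Section 5 gives the lower bounds. Appendix A lists the symbols, and Appendix B proves the lemmas.

## 2 Notation

Our notation mostly follows Cohen et al. [2019]. The action set $\mathcal A$ is finite, the observation set $\mathcal O$ is countable, and rewards lie in $\mathcal R=[0,1]\cap\mathbb Q$. Timestep $t\ge1$ produces $h_t=a_to_tr_t\in\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$. We write $h_{t:s}=h_t\cdots h_s$ and $h_{<t}=h_{1:t-1}$.

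A policy $\pi(a|h)$ and an environment $\nu(or|ha)$ are probability kernels defined for all $h\in\mathcal H^*$. They induce a measure $\mathrm P^\pi_\nu$ on infinite histories, with expectation $\mathbb E^\pi_\nu$. The law of the continuation from $h$ is $\mathrm P^\pi_\nu(\cdot|h)$.

The true environment $\mu$ belongs to a countable class $\mathcal M$, with a prior $w>0$ that sums to 1. The leading example is the class of computable environments with the *complexity prior* $w(\nu)\propto2^{-(1+\eta)K(\nu)}$, where $K$ is prefix Kolmogorov complexity and $\eta\ge0$. The Bayesian mixture is the environment
$$\xi(or|ha):=\sum_\nu w(\nu|h)\,\nu(or|ha),$$
where $w(\nu|h)$ is the posterior. On histories that every $\nu$ rules out, $\xi$ is arbitrary. For every policy, $\mathrm P^\pi_\xi=\sum_\nu w(\nu)\mathrm P^\pi_\nu\ge w(\mu)\mathrm P^\pi_\mu$.

A *discount function* is any sequence $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$ for all $t$. Its horizon is *bounded* if $\forall\varepsilon>0\ \exists m\ \forall t:\Gamma_{t+m}/\Gamma_t\le\varepsilon$, and *unbounded* otherwise. Values are
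$$V^\pi_\nu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kr_k\Bigm|h_{<t}\Big],\qquad V^*_\nu:=\sup_\pi V^\pi_\nu .$$
As usual, $V^*_\nu$ satisfies the Bellman equation. Since $\mathcal A$ is finite, acting greedily gives a deterministic policy $\pi^*_\nu$ that is optimal at every history.

We measure time in halvings of the remaining discount. Let $T_0:=1$ and $T_{n+1}:=\min\{t:\Gamma_t\le\Gamma_{T_n}/2\}$. *Epoch* $n$ is the finite interval $[T_n,T_{n+1})$. For $t$ in epoch $n$ and $m\ge1$, put $t\oplus m:=T_{n+m}$. Then
$$\Gamma_{t\oplus m}\le2^{1-m}\Gamma_t.\tag{1}$$

For distributions $P,Q$ on a countable set, let
$$\mathrm{TV}(P,Q):=\tfrac12\sum|P-Q|,\qquad \mathrm{He}(P,Q):=\tfrac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}.$$
We use three standard facts. The expectations of a $[0,1]$-valued function under $P$ and $Q$ differ by at most $\mathrm{TV}$. We have $\mathrm{He}\ge\mathrm{TV}^2/2$. Finally, merging outcomes cannot increase $\mathrm{He}$.

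## 3 Thrifty Reinforcement Learner

Thrift exploits by following the Bayes-optimal policy $\pi^*_\xi$. It explores by following $\pi^*_\nu$ for some $\nu$ that promises more than $\xi$ does, which we call an *expedition*. We describe first how expeditions end, and then how they begin.

**Definition 1.** The *cost* of an action $a$ is the unnormalized Bayesian value that it forfeits:
$$\Delta(h_{<t},a):=\Gamma_tV^*_\xi(h_{<t})-\sum_{or}\xi(or|h_{<t}a)\big[\gamma_tr+\Gamma_{t+1}V^*_\xi(h_{<t}aor)\big].$$

By the Bellman equation, $0\le\Delta(h_{<t},a)\le\Gamma_t$, and the action $\pi^*_\xi(h_{<t})$ costs nothing. Telescoping and using $\Gamma_k\to0$ gives the performance difference identity [cf. Kakade and Langford, 2002]:
$$\Gamma_t\big(V^*_\xi(h_{<t})-V^\pi_\xi(h_{<t})\big)=\mathbb E^\pi_\xi\Big[\sum_{k\ge t}\Delta(h_{<k},a_k)\Bigm|h_{<t}\Big].\tag{2}$$

Every expedition has a *tolerance* $c>0$. If its action at time $t$ costs $\Delta$, Thrift takes that action with probability $c\Gamma_t/(c\Gamma_t+\Delta)$. Otherwise it abandons the expedition for good. This probability has the form of the inverse gap weighting used in contextual bandits [Abe and Long, 1999; Foster and Rakhlin, 2020].

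We will only need Thrift to finish expeditions whose total cost is at most the discount remaining at their last step. The next quantity is the largest negative log-probability of not abandoning such an expedition.

**Definition 2.** For $c>0$, let
$$\ell_s(c):=\max\Big\{\sum_{k=1}^s\ln\Big(1+\frac{d_k}{c\Gamma_k}\Big):d_k\ge0,\ \sum_{k=1}^sd_k\le\Gamma_s\Big\}.$$
The *price* of tolerance $c$ is $\ell(c):=\sup_s\ell_s(c)$. We also put $\ell_\infty(c):=\limsup_s\ell_s(c)$.

The price is finite whatever the horizon.

**Lemma 3.** *The functions $\ell$ and $\ell_\infty$ are nonincreasing, $\ell$ is continuous, and:*

1. *$\ln(1+1/c)\le\ell_\infty(c)\le\ell(c)\le1/c$.*
2. *If the horizon is unbounded, $\ell_\infty(c)=\ell(c)=1/c$.*
3. *If the horizon is bounded, $\ell(c)=O(\ln^2(1/c))$ as $c\to0$.*
4. *If $\gamma_t=\gamma^t$ with $0<\gamma<1$, then $\ell_\infty(c)=\Omega(\ln^2(1/c))$ as $c\to0$.*

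Expeditions are proposed by hypotheses. The more often a hypothesis has made a proposal, the less tolerance it receives. Fix a parameter $\theta\in(0,1/3]$.

**Definition 4.** An *advocate* is a pair $i=(\nu,j)$ with $\nu\in\mathcal M$ and $j\in\{1,2,\dots\}$. Its weight is $u(i):=w(\nu)2^{-j-1}$. It *calls* at time $t$ if $t$ is the first time in its epoch at which
$$V^*_\nu(h_{<t})>V^*_\xi(h_{<t})+2^{-j}.$$
The call is *live* during $[t,t\oplus(j+2))$. If this is the $k$th call of $i$, its *rank* is $k/u(i)$, and its *tolerance* $c_t(i)$ is the largest solution $c$ of
$$\ell(c)=1+\theta\ln\big(k/u(i)\big).\tag{3}$$

By Lemma 3, the tolerance exists and is at most 1. For an unbounded horizon it is simply $1/(1+\theta\ln(k/u(i)))$.

Let $\mathcal C_t$ be the set of advocates that call at time $t$, and let $u(\mathcal C_t)$ be their total weight. These calls and their tolerances are functions of $h_{<t}$. The weights of all advocates sum to $1/2$, and each advocate calls at most once per epoch. With (1), this shows that on every history
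$$\sum_{s\text{ in one epoch}}u(\mathcal C_s)\le\frac12,\qquad\sum_{s\ge t}\Gamma_s\,u(\mathcal C_s)\le\frac32\Gamma_t.\tag{4}$$

**Algorithm 1: Thrifty Reinforcement Learner's Policy $\pi^\dagger$.** Initially there is no expedition. At each time $t$, using fresh randomness:

1. If the call behind the current expedition is no longer live, end the expedition.
2. Select each $i\in\mathcal C_t$ with probability $u(i)$, or nobody with probability $1-u(\mathcal C_t)$. If $i=(\nu,j)$ is selected, launch an expedition with policy $\pi^*_\nu$ and tolerance $c_t(i)$. It replaces any current expedition.
3. If there is an expedition, with policy $\alpha$ and tolerance $c$, take the action $a=\alpha(h_{<t})$ with probability $c\Gamma_t/(c\Gamma_t+\Delta(h_{<t},a))$. Otherwise abandon the expedition.
4. If no action has been taken, take $\pi^*_\xi(h_{<t})$.

The algorithm has an internal state, but it defines a policy in the usual sense. Let $A(h)$ be the probability that it outputs the actions of $h$ when fed the observations and rewards of $h$. Put $\pi^\dagger(a|h):=A(haor)/A(h)$, which does not depend on $or$, and define $\pi^\dagger$ arbitrarily where $A(h)=0$. In every environment, $\pi^\dagger$ and the algorithm generate the same law of histories.

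## 4 Strong Asymptotic Optimality

We state the main theorem and a quantitative form that implies it. We then give the lemmas, followed by the proofs of both theorems.

**Theorem 5 (Strong Asymptotic Optimality).** *For every discount function, every countable class $\mathcal M$, every positive prior, and every $\mu\in\mathcal M$,*
$$V^*_\mu(h_{<t})-V^{\pi^\dagger}_\mu(h_{<t})\to0\quad\text{with }\mathrm P^{\pi^\dagger}_\mu\text{-probability }1.$$

A policy $\pi$ makes an *$\varepsilon$-mistake* at time $t$ if $V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})>\varepsilon$. Let $N_\varepsilon$ be the number of epochs that contain an $\varepsilon$-mistake.

**Theorem 6 (Mistake Bound).** *There is an absolute constant $C$ with the following property. In the setting of Theorem 5, let $\delta\in(0,1)$. With $\mathrm P^{\pi^\dagger}_\mu$-probability at least $1-\delta$, for all $\varepsilon\in(0,1]$ simultaneously,*
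$$N_\varepsilon\le\frac C{\varepsilon^2}\,e^{\ell(\varepsilon/18)/\theta}+\frac C{\varepsilon^8}\left(\frac1{w(\mu)}\ln\frac{54}{w(\mu)\delta\varepsilon}\right)^{1+3\theta}.$$

The first lemma is the reason that no horizon assumption is needed. Fix $h_{<t}$ and $T>t$, and follow $\alpha:=\pi^*_\mu$ from $h_{<t}$. Let $\sigma$ be the first $s\in[t,T)$ with
$$\sum_{k=t}^s\Delta\big(h_{<k},\alpha(h_{<k})\big)>\Gamma_s,$$
or $\sigma:=T$ if there is none. Then $\sigma>t$, and whether $\sigma=s$ is determined by $h_{<s}$. The possible fragments $h_{t:\sigma-1}$ therefore form a prefix-free set $Y$, and each has total cost at most $\Gamma_{\sigma-1}$. Let $Q_\nu$ be the law of this fragment under $\mathrm P^\alpha_\nu(\cdot|h_{<t})$.

**Lemma 7.** $\ \mathrm{TV}(Q_\mu,Q_\xi)\ge V^*_\mu(h_{<t})-V^*_\xi(h_{<t})-\Gamma_T/\Gamma_t$.

So the evidence against an underestimate arrives before the expedition becomes expensive. The lemma is related to the explore-or-exploit lemmas of Kearns and Singh [2002] and Brafman and Tennenholtz [2002]. Here the trajectory is stopped by its accumulated cost rather than by an unknown state.

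Let $\mathrm{TV}_T(h_{<t})$ and $\mathrm{He}_T(h_{<t})$ denote the distances between the laws of $h_{t:T-1}$ under $\mathrm P^{\pi^\dagger}_\mu(\cdot|h_{<t})$ and $\mathrm P^{\pi^\dagger}_\xi(\cdot|h_{<t})$. Since Thrift finishes cheap expeditions often enough, every call by the true environment is informative.

**Lemma 8.** *If $\mathrm P^{\pi^\dagger}_\mu(h_{<t})>0$ and $(\mu,j)$ calls at time $t$ with tolerance $c$, then*
$$\mathrm{He}_{t\oplus(j+2)}(h_{<t})\ge\tfrac1{32}\,u(\mu,j)\,2^{-3j}e^{-\ell(c)}.$$

The next lemma limits how often this can happen. We will apply it to the square root of a likelihood ratio, a familiar device in sequence prediction [e.g., Hutter and Muchnik, 2007].

**Lemma 9.** *Under a measure $\mathrm P$, let $\Psi(h_{<t})$ be a supermartingale that starts at 1 and stays at least $b>0$. Let $m\ge1$ and $a\in(0,1]$. Let $S$ be a set of histories such that*
$$\mathbb E[\Psi(h_{<t\oplus m})\mid h_{<t}]\le(1-a)\Psi(h_{<t})$$
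*for all $h_{<t}\in S$ of positive probability. Then the number $N$ of epochs containing a time $t$ with $h_{<t}\in S$ satisfies $\mathrm P(N\ge k)\le b^{-1}e^{-ak/m}$ for all $k>0$.*

We turn to the cost of exploring. An expedition is expected to cost at most its tolerance times the remaining discount, even when it is already under way. Let $\bar c(h_{<t})$ be the supremum of the tolerances of calls made before $t$ and live at $t$, or 0 if there are none.

**Lemma 10.** *If $\mathrm P^{\pi^\dagger}_\xi(h_{<t})>0$, then*
$$V^*_\xi(h_{<t})-V^{\pi^\dagger}_\xi(h_{<t})\le\bar c(h_{<t})+\frac1{\Gamma_t}\mathbb E^{\pi^\dagger}_\xi\Big[\sum_{s\ge t}\Gamma_s\sum_{i\in\mathcal C_s}u(i)c_s(i)\Bigm|h_{<t}\Big].$$

False hypotheses may call forever, but few calls receive a large tolerance.

**Lemma 11.** *On every infinite history, at most $R/2$ calls have rank at most $R$. At most $2R$ epochs contain a time at which such a call is live.*

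**Proof of Theorem 6.** Write $w=w(\mu)$ and $\mathrm P=\mathrm P^{\pi^\dagger}_\mu$. Fix $j\ge4$ and put
$$x:=2^{-j},\qquad m:=j+2\le1/x,\qquad R:=e^{\ell(x)/\theta},\qquad\Lambda:=\ln\frac3{w\delta x}.$$
A call is *urgent* if its rank is at most $R$. By (3), every other call has tolerance below $x$. We count four types of bad epoch, and then show that no other epoch contains a $9x$-mistake.

The process $\Psi(h):=\big(\mathrm P^{\pi^\dagger}_\xi(h)/\mathrm P(h)\big)^{1/2}$ starts at 1 and is at least $\sqrt w$. For $T>t$ it satisfies
$$\mathbb E^{\pi^\dagger}_\mu[\Psi(h_{<T})\mid h_{<t}]=\big(1-\mathrm{He}_T(h_{<t})\big)\Psi(h_{<t}),\tag{5}$$
so it is a $\mathrm P$-supermartingale.

*Type 1: $(\mu,j)$ calls during the epoch.* Let $u=u(\mu,j)=wx/2$. By (3), the first $k$ calls of $(\mu,j)$ have $e^{-\ell(c)}\ge e^{-1}(u/k)^\theta$. Apply Lemma 9 to the histories at which these calls occur, using Lemma 8 and (5). The probability of $k$ or more calls is at most
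$$w^{-1/2}\exp\big(-k^{1-\theta}u^{1+\theta}x^4/(32e)\big).$$
So, except with probability $\delta x/3$, the number of Type 1 epochs is at most
$$\Big(\frac{32e\Lambda}{u^{1+\theta}x^4}\Big)^{1/(1-\theta)}\le C'x^{-8}(\Lambda/w)^{1+3\theta}$$
for an absolute constant $C'$. Here we used $\Lambda\ge1$, $\frac{1+\theta}{1-\theta}\le1+3\theta$, and $\frac{5+\theta}{1-\theta}\le8$.

*Type 2: $\mathrm{TV}_{t\oplus m}(h_{<t})>x$ at some time $t$ in the epoch.* By (5), Lemma 9 applies with $a=x^2/2$. Except with probability $\delta x/3$, there are at most $2\Lambda/x^3$ such epochs.

*Type 3: at some time $t$ in the epoch, the $\mathrm P(\cdot|h_{<t})$-probability of an urgent call in $[t,t\oplus m)$ exceeds $x$.* These epochs play the role of the failure phases of Lattimore et al. [2013]. Let $U(h_{<t})$ count the urgent calls before time $t$. The process $2^{-U}$ starts at 1 and never increases. By Lemma 11 it stays above $e^{-R}$. Lemma 9 applies to it with $a=x/2$. Except with probability $\delta x/3$, there are at most $2(R+\Lambda)/x^2$ such epochs.

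*Type 4: an urgent call is live at some time in the epoch.* By Lemma 11 there are at most $2R$ such epochs.

Now let $\mathrm P(h_{<t})>0$, with $t$ in an epoch of none of these types. Put $T=t\oplus m$, so that $\Gamma_T/\Gamma_t\le x/2$ by (1). Let $B$ be the event that an urgent call occurs in $[t,T)$. With all values and expectations conditional on $h_{<t}$,
$$\begin{aligned}
V^*_\mu&\overset{(a)}\le V^*_\xi+x\\
&\overset{(b)}\le V^{\pi^\dagger}_\xi+2x+\frac1{\Gamma_t}\mathbb E^{\pi^\dagger}_\xi\sum_{s\ge t}\Gamma_s\sum_{i\in\mathcal C_s}u(i)c_s(i)\\
&\overset{(c)}\le V^{\pi^\dagger}_\xi+2x+\frac32\Big(x+\mathrm P^{\pi^\dagger}_\xi(B|h_{<t})+\frac{\Gamma_T}{\Gamma_t}\Big)\\
&\overset{(d)}\le V^{\pi^\dagger}_\xi+\frac{29}4x\\
&\overset{(e)}\le V^{\pi^\dagger}_\mu+\frac{35}4x .
\end{aligned}$$
Step (a) holds because the epoch is not of Type 1. Step (b) is Lemma 10, where $\bar c\le x$ because the epoch is not of Type 4. Step (c) applies (4) separately to non-urgent calls, urgent calls before $T$, and urgent calls from $T$ on. The first group has tolerances below $x$, and the others have tolerances at most 1. Step (d) uses $\mathrm P^{\pi^\dagger}_\xi(B|h_{<t})\le\mathrm P(B|h_{<t})+x\le2x$, as the epoch is not of Type 2 or 3. Step (e) uses $|V^{\pi^\dagger}_\xi-V^{\pi^\dagger}_\mu|\le\mathrm{TV}_T(h_{<t})+\Gamma_T/\Gamma_t\le3x/2$.

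Hence, except with probability $\delta2^{-j}$,
$$N_{9x}\le C'x^{-8}(\Lambda/w)^{1+3\theta}+2\Lambda x^{-3}+2(R+\Lambda)x^{-2}+2R.$$
Take a union bound over $j\ge4$. Given $\varepsilon\in(0,1]$, choose $j$ with $9x\le\varepsilon<18x$. Then $N_\varepsilon\le N_{9x}$, $\ell(x)\le\ell(\varepsilon/18)$, and $\Lambda\le\ln(54/(w\delta\varepsilon))$, which gives the bound. ∎

**Proof of Theorem 5.** The policy does not depend on $\delta$. Letting $\delta\to0$ in Theorem 6 shows that, almost surely, $N_\varepsilon<\infty$ for every $\varepsilon>0$. Each epoch is finite, so there are only finitely many $\varepsilon$-mistakes. ∎

Theorem 5 covers $\gamma_t=1/(t(t+1))$, for which deterministic policies cannot even be weakly asymptotically optimal. It also covers horizons that grow arbitrarily fast, and discounts that are not monotone.

Two limitations of Inq carry over. Thrift is not computable for the class of all computable environments. Also, optimality is measured from the history that the agent has actually reached, so it gives no protection against traps [Cohen et al., 2021].

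## 5 Lower Bounds

Assume $|\mathcal A|\ge2$. We say that a policy $\pi$ has *rate* $f:(0,1)\to[1,\infty)$ if, for some constant $b\ge1$,
$$\mathrm P^\pi_\mu\Big(N_\varepsilon>f(\varepsilon)\,\big(w(\mu)\delta\big)^{-b}\Big)\le\delta\qquad\text{for all }\mu\in\mathcal M\text{ and }\varepsilon,\delta\in(0,1).\tag{6}$$
A single policy must serve for all $\varepsilon$ and $\delta$. By Theorem 6, Thrift has rate $O(\varepsilon^{-10}e^{\ell(\varepsilon/18)/\theta})$, with $b=4$.

**Theorem 12 (Lower Bound).** *For every discount function, there are a countable class of deterministic environments and a prior for which every rate of every policy satisfies*
$$f(\varepsilon)\ge\varepsilon\,e^{\ell_\infty(16\varepsilon)/C}\qquad\text{for all }\varepsilon\le1/16.$$
*Here $C$ depends only on $b$ and the prior. If $t\mapsto\Gamma_t$ is computable, the same holds for the class of computable environments with the complexity prior, with $C$ depending also on the discount.*

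For these classes, Lemma 3 then gives the following as $\varepsilon\to0$.

| Discount function | Best achievable $\ln f(\varepsilon)$ |
|---|---|
| Any unbounded horizon | $\Theta(1/\varepsilon)$ |
| Any bounded horizon | $O(\ln^2(1/\varepsilon))$ |
| Geometric | $\Theta(\ln^2(1/\varepsilon))$ |

The proof uses locks, as in Lattimore and Hutter [2011], which pay off on the $n$th success, as in Cohen et al. [2021]. For $c\in(0,1)$, put $\lambda:=\lfloor\ell_\infty(c)\rfloor-2$. A *lock* is an interval $[t,s]$ with rationals $q_t,\dots,q_s\ge0$ such that
$$\sum_{k=t}^sq_k\le1,\qquad\Gamma_s>c\Gamma_t,\qquad\sum_{k=t}^s\ln\Big(1+\frac{q_k\Gamma_s}{c\Gamma_k}\Big)>\lambda.\tag{7}$$
The next lemma shows that an agent which stays nearly optimal throughout a lock is unlikely to get to its end.

**Lemma 13.** *Locks exist with $t$ arbitrarily large. Given a lock and $p_t,\dots,p_s\in[0,1]$, define $\rho_{s+1}:=0$ and $\rho_k:=p_k(q_k\Gamma_s/4+\rho_{k+1})$. If $\rho_k\le c\Gamma_k/8$ for all $k\in[t,s]$, then $\prod_{k=t}^sp_k\le2e^{-\lambda}/c$.*

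**Proof of Theorem 12.** *The environments.* For each $c\in\{1/2,1/4,\dots\}$, choose locks $[t_i,s_i]$, $i\ge1$, with $\Gamma_{t_{i+1}}<\Gamma_{s_i}/2$. No epoch meets two of these locks. Name one action *push*. A lock is *opened* if the agent pushes at each of its timesteps. Observations are constant.

The environment $\mu_0$ pays 0 before $s_1$. At each time in $[s_i,s_{i+1})$, it pays
$$\tfrac12\Big(1-\sum_{k\in[t_i,s_i]:\ a_k=\text{push}}q_k\Big).$$
For $n\ge1$, the environment $\mu_n$ agrees with $\mu_0$, except that it pays 1 forever from the last timestep of the $n$th opened lock.

Give $\mu_n$ the weight $c/((n+1)(n+2))$. These weights sum to 1 over all $c$ and all $n\ge0$. If instead we use the complexity prior and $\Gamma$ is computable, the locks can be found from $c$ and $\lambda$ by search, since the conditions involving $\Gamma$ are strict inequalities. As $|\lambda|\le1/c+2$, this gives $K(\mu_n)=O(\ln((n+2)/c))$. In both cases, for some constant $C_0$,
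$$w(\mu_n)\ge\big(c/(n+2)\big)^{C_0}.\tag{8}$$

Now fix $\varepsilon\le1/16$, and choose $c$ with $8\varepsilon\le c<16\varepsilon$. Let $\pi$ satisfy (6), and put
$$F:=f(\varepsilon)\Big(\frac4{w(\mu_0)}\Big)^b,\qquad n_0:=\lfloor F\rfloor+1,\qquad G:=f(\varepsilon)\max_{1\le n\le n_0}\Big(\frac{4n_0}{w(\mu_n)}\Big)^b,\qquad p:=\frac{2e^{-\lambda}}c.$$
We claim that $n_0Gp\ge1/2$. This is immediate if $p\ge1/2$, so assume $p<1/2$.

*Careful locks are rarely opened.* In $\mu_0$, the history at the start of a lock has a unique continuation on which the agent keeps pushing. Call the lock *careful* if $\pi$ makes no $\varepsilon$-mistake in $\mu_0$ at any time $k\in[t_i,s_i]$ along this continuation. Let $p_k$ be the probability of pushing at time $k$ along it.

Never pushing is optimal in $\mu_0$. A push at time $k$ loses $q_k(\Gamma_{s_i}-\Gamma_{s_{i+1}})/2\ge q_k\Gamma_{s_i}/4$ in discounted reward, and these losses add. So $\rho_k\le\Gamma_k(V^*_{\mu_0}-V^\pi_{\mu_0})(h_{<k})$. By Lemma 13, a careful lock is opened with conditional probability at most $p$. Opening any other lock entails an $\varepsilon$-mistake in $\mu_0$.

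*Hesitation is a mistake in $\mu_n$.* Let *stage $n$* consist of the locks that start after exactly $n-1$ openings. Call a lock *hesitant* if, at its start, the conditional probability of opening it is below $1/2$. Careful locks are hesitant. Let $X_n$ count the hesitant locks of stage $n$. It has the same law in $\mu_0$ and in $\mu_n$.

In $\mu_n$, failing to open a lock of stage $n$ loses at least $(\Gamma_{s_i}-\Gamma_{s_{i+1}})/2\ge\Gamma_{s_i}/4$. At the start of a hesitant lock of stage $n$, the value shortfall in $\mu_n$ therefore exceeds $\Gamma_{s_i}/(8\Gamma_{t_i})>c/8\ge\varepsilon$. By (6),
$$\mathrm P^\pi_{\mu_0}(X_n>G)=\mathrm P^\pi_{\mu_n}(X_n>G)\le\frac1{4n_0}\qquad(1\le n\le n_0).$$

*Combining the two.* With $\mathrm P^\pi_{\mu_0}$-probability at least $1/2$, we have $N_\varepsilon\le F$ and $X_n\le G$ for all $n\le n_0$. On this event the first $n_0$ stages almost surely end. Otherwise, infinitely many locks would stay shut although each had conditional probability at least $1/2$ of being opened.

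At most $F<n_0$ of the opened locks fail to be careful. So a careful lock is opened within the first $n_0$ stages, and it is among the first $n_0G$ careful locks. A union bound shows that this has probability at most $n_0Gp$, which proves the claim.

By (8), $n_0G\le(f(\varepsilon)/\varepsilon)^{C_1}$, where $C_1$ depends only on $b$ and $C_0$. The claim gives $e^\lambda\le4n_0G/c$. Since $f(\varepsilon)/\varepsilon\ge16$,
$$\ell_\infty(16\varepsilon)\le\ell_\infty(c)\le\lambda+3\le C\ln\big(f(\varepsilon)/\varepsilon\big).\qquad∎$$

For unbounded horizons, a standard bandit argument also shows that the exponent $1+3\theta$ of $1/w(\mu)$ in Theorem 6 cannot be reduced below 1.

**Proposition 14.** *Let the horizon be unbounded, and let $n=2^l\ge8$. There is a class of $n$ environments such that every policy has $N_{1/8}\ge n/8$ with probability at least $5/8$ in one of them.*

**Proof.** The proof of Lemma 3(2) provides intervals $[t_i,s_i]$ of $l$ timesteps with $\Gamma_{s_i}>\Gamma_{t_i}/2$ and $\Gamma_{t_{i+1}}<\Gamma_{s_i}/2$. A *code* is one of the $n$ patterns of pushing and not pushing in $l$ steps. For each code, take the environment that pays 0 until the code is entered in some interval $[t_i,s_i]$, and pays 1 from $s_i$ on.

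Suppose the code has not yet been entered, and has conditional probability below $1/2$ at time $t_i$. Then the value shortfall exceeds $(\Gamma_{s_i}-\Gamma_{s_{i+1}})/(2\Gamma_{t_i})>1/8$. Now run the policy on all-zero rewards. In the first $n/8$ intervals, at most $3n/8$ codes are entered or given conditional probability at least $1/2$. By averaging, some fixed code avoids both with probability at least $5/8$. Its environment has the stated property. ∎

## 6 Conclusion

Strong asymptotic optimality is achievable in every countable environment class, for every discount function. Thrift achieves it by tying the chance of quitting an expedition to its cost, so that the length of the expedition no longer matters. A bounded horizon does affect how many mistakes are needed. In the worst case over countable classes, a quasi-polynomial rate is achievable exactly when the horizon is bounded, and otherwise the best rate is exponential.

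We have not determined whether Inq itself is strongly asymptotically optimal for any unbounded horizon, nor the best constants in the exponents of Section 5. We have run no experiments. The quitting rule uses only differences of action values, so it would be natural to test it with an approximate planner.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- M. K. Cohen, E. Catt, and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019.
- M. K. Cohen, E. Catt, and M. Hutter. Curiosity killed or incapacitated the cat and the asymptotically optimal agent. *IEEE Journal on Selected Areas in Information Theory*, 2021.
- C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
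- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.
- T. Lattimore. *Theory of General Reinforcement Learning*. PhD thesis, Australian National University, 2013.
- T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011.
- T. Lattimore and M. Hutter. Bayesian reinforcement learning with exploration. *ALT*, 2014.
- T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.
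- J. Leike, T. Lattimore, L. Orseau, and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016.

# Appendices

## A Definitions and Notation – Quick Reference

| Symbol | Meaning |
|---|---|
| $\mu,\ \xi,\ w$ | true environment, Bayesian mixture, prior |
| $\Gamma_t$ | remaining discount $\sum_{k\ge t}\gamma_k$ |
| $t\oplus m$ | start of the $m$th epoch after the one containing $t$ |
| $\Delta(h,a)$ | cost of action $a$ (Definition 1) |
| $\ell,\ \ell_\infty$ | price of a tolerance and its limiting version (Definition 2) |
| $u(\nu,j)$ | weight $w(\nu)2^{-j-1}$ of an advocate |
| $\mathcal C_t,\ c_t(i)$ | advocates calling at time $t$, and their tolerances |
| $\bar c(h_{<t})$ | supremum of the tolerances of earlier calls that are still live |
| $\pi^\dagger$ | Thrift's policy (Algorithm 1) |
| $\mathrm{TV}_T,\ \mathrm{He}_T$ | distances between $\mu$ and $\xi$ under $\pi^\dagger$, before time $T$ |
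| $N_\varepsilon$ | number of epochs containing an $\varepsilon$-mistake |

## B Proofs of Lemmas

**Proof of Lemma 3.** Every feasible $d$ in Definition 2 satisfies $\sum_kd_k/\Gamma_k\le\sum_kd_k/\Gamma_s\le1$. So $y\mapsto\sum_k\ln(1+yd_k/\Gamma_k)$ is nondecreasing and 1-Lipschitz on $y\ge0$, and vanishes at 0. Taking $y=1/c$ gives monotonicity, continuity, and $\ell(c)\le1/c$. The choice $d_s=\Gamma_s$ gives $\ell_s(c)\ge\ln(1+1/c)$. This proves part 1.

For part 2, there is an $\eta>0$ such that for every $i$, some $t$ has $\Gamma_{t+i^2}/\Gamma_t>\eta$. Split $[t,t+i^2]$ into $i$ blocks of length $i$. One of them, say $[s-i,s]$, has $\Gamma_s/\Gamma_{s-i}>\eta^{1/i}$. Put $d_k=\Gamma_s/i$ for $s-i<k\le s$. Then
$$\ell_s(c)\ge i\ln\Big(1+\frac{\eta^{1/i}}{ci}\Big).$$
The right side tends to $1/c$ as $i\to\infty$, and $s>i$.

For part 3, choose $H$ with $\Gamma_{t+H}\le\Gamma_t/2$ for all $t$. Then $d_k/\Gamma_k\le\Gamma_s/\Gamma_k\le2^{-\lfloor(s-k)/H\rfloor}$. Hence
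$$\ell(c)\le H\sum_{i\ge0}\ln(1+2^{-i}/c)=O(\ln^2(1/c)).$$

For part 4, let $c<1$ and $i=\lceil\ln(1/c)/(2\ln(1/\gamma))\rceil$. For $s\ge i$, put $d_k=\Gamma_s/i$ on the last $i$ steps, where $\Gamma_s/\Gamma_k\ge\gamma^{i-1}\ge\sqrt c$. Then $\ell_s(c)\ge i\ln(1+1/(i\sqrt c))=\Omega(\ln^2(1/c))$. ∎

**Proof of Lemma 7.** Define the optimistic return
$$J:=\sum_{k=t}^{\sigma-1}\gamma_kr_k+\Gamma_\sigma.$$
It is a function of the fragment $h_{t:\sigma-1}$, with values in $[0,\Gamma_t]$. It dominates the actual discounted return, and $\alpha$ is optimal in $\mu$. With everything conditional on $h_{<t}$, we therefore have $\mathbb E^\alpha_\mu J\ge\Gamma_tV^*_\mu$. On the other hand,
$$\begin{aligned}
\mathbb E^\alpha_\xi J&\overset{(a)}\le\Gamma_tV^\alpha_\xi+\mathbb E^\alpha_\xi\Gamma_\sigma\\
&\overset{(b)}\le\Gamma_tV^\alpha_\xi+\Gamma_T+\mathbb E^\alpha_\xi\sum_{k\ge t}\Delta(h_{<k},a_k)\\
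&\overset{(c)}=\Gamma_tV^*_\xi+\Gamma_T.
\end{aligned}$$
Step (a) holds because rewards are nonnegative. Step (b) holds because either $\sigma=T$, or the costs up to and including time $\sigma$ exceed $\Gamma_\sigma$. Step (c) is (2). Finally, $\mathbb E^\alpha_\mu J-\mathbb E^\alpha_\xi J\le\Gamma_t\,\mathrm{TV}(Q_\mu,Q_\xi)$. ∎

**Proof of Lemma 8.** Put $x=2^{-j}$, $u=u(\mu,j)$, and $T=t\oplus(j+2)$. By Lemma 7, the calling condition, and (1), we have $\mathrm{TV}(Q_\mu,Q_\xi)\ge x/2$. Thus $\mathrm{He}(Q_\mu,Q_\xi)\ge x^2/8$.

Fix $y=h_{t:\sigma-1}\in Y$, and let
$$\kappa(y):=\prod_{s=t}^{\sigma-1}\pi^\dagger(a_s|h_{<s})=\frac{A(h_{<t}y)}{A(h_{<t})}.$$
Suppose the algorithm selects $(\mu,j)$ at time $t$, selects nobody at times $t+1,\dots,\sigma-1$, and does not abandon the expedition before $\sigma$. The call stays live because $\sigma\le T$. So the algorithm outputs the actions of $y$, whatever its earlier internal state. Hence
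$$\kappa(y)\ge u\prod_{s=t+1}^{\sigma-1}\big(1-u(\mathcal C_s)\big)\prod_{s=t}^{\sigma-1}\Big(1+\frac{\Delta(h_{<s},a_s)}{c\Gamma_s}\Big)^{-1}\ge u\,2^{-(j+2)}e^{-\ell(c)}.$$
The first product spans at most $j+2$ epochs, and each contributes at least $1/2$ by (4). The second is bounded by Definition 2, since the costs along $y$ sum to at most $\Gamma_{\sigma-1}$.

For $\nu\in\{\mu,\xi\}$, the event that the continuation begins with $y$ has $\mathrm P^{\pi^\dagger}_\nu(\cdot|h_{<t})$-probability $\kappa(y)Q_\nu(y)$. These events are disjoint and are determined by $h_{<T}$. Merging outcomes within each event and dropping the remaining nonnegative terms gives
$$\mathrm{He}_T(h_{<t})\ge\frac12\sum_{y\in Y}\kappa(y)\Big(\sqrt{Q_\mu(y)}-\sqrt{Q_\xi(y)}\Big)^2\ge u\cdot\frac x4\cdot e^{-\ell(c)}\cdot\frac{x^2}8.\qquad∎$$

**Proof of Lemma 9.** Write $\Psi_t=\Psi(h_{<t})$, and put $\sigma_0=1$. Let $\tau_i$ be the first $t\ge\sigma_{i-1}$ with $h_{<t}\in S$, and let $\sigma_i=\tau_i\oplus m$. Both are infinite if there is no such $t$. Put $M_0=1$ and $M_i=\mathbb E[\Psi_{\sigma_i};\tau_i<\infty]$. The hypothesis and optional stopping for nonnegative supermartingales give
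$$M_i\le(1-a)\,\mathbb E[\Psi_{\tau_i};\tau_i<\infty]\le(1-a)M_{i-1}.$$
So $b\,\mathrm P(\tau_i<\infty)\le M_i\le e^{-ai}$. Every visit to $S$ lies in some interval $[\tau_i,\sigma_i)$, and each such interval meets $m$ epochs. Therefore $N\ge k$ implies $\tau_{\lceil k/m\rceil}<\infty$. ∎

**Proof of Lemma 10.** Run Algorithm 1 in the environment $\xi$, and condition on $h_{<t}$. For $s\ge t$, condition further on everything up to the end of line 2 at time $s$.

If there is no expedition, the action at time $s$ costs nothing. Otherwise, let the expedition have tolerance $c$ and propose an action of cost $\Delta$. That action is taken with probability $p=c\Gamma_s/(c\Gamma_s+\Delta)$. The expected cost is
$$p\Delta=c\Gamma_s(1-p),$$
which is $c\Gamma_s$ times the probability of abandoning at time $s$. By monotone convergence, the right side of (2) therefore equals the expected sum of $c\Gamma_s$ over all abandonments at times $s\ge t$.

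Each expedition is abandoned at most once. At most one expedition is inherited from before $t$, and it contributes at most $\bar c(h_{<t})\Gamma_t$. An expedition launched by advocate $i$ at time $s\ge t$ contributes at most $c_s(i)\Gamma_s$, since $\Gamma$ is nonincreasing. Given the past, each $i\in\mathcal C_s$ launches with probability $u(i)$. Summing and dividing by $\Gamma_t$ proves the claim. ∎

**Proof of Lemma 11.** Advocate $i$ makes at most $Ru(i)$ calls of rank at most $R$. Summing over $i$ gives $R/2$. A call of $(\nu,j)$ is live in $j+2$ epochs, so the number of epochs concerned is at most
$$R\sum_\nu w(\nu)\sum_{j\ge1}(j+2)2^{-j-1}=2R.\qquad∎$$

**Proof of Lemma 13.** Infinitely many $s$ have $\ell_s(c)>\ell_\infty(c)-1$. For such an $s$, take a maximizer $d$ in Definition 2. The indices $k$ with $c\Gamma_k\ge\Gamma_s$ contribute at most $\sum_kd_k/\Gamma_s\le1$ to the objective. The other indices form an interval $[t,s]$ with $\Gamma_s>c\Gamma_t$, and they contribute more than $\ell_\infty(c)-2\ge\lambda$. Approximating $d_k/\Gamma_s$ from below by nonnegative rationals $q_k$ gives (7). As $s\to\infty$, we have $\Gamma_t<\Gamma_s/c\to0$, so $t\to\infty$.

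For the second claim, put $z_k=\rho_k+c\Gamma_s/8$. For $t\le k\le s$,
$$z_k\ge p_k\big(q_k\Gamma_s/4+z_{k+1}\big)\qquad\text{and}\qquad0<z_{k+1}\le c\Gamma_k/4.$$
It follows that
$$p_k\le\frac{z_k}{z_{k+1}}\Big(1+\frac{q_k\Gamma_s}{c\Gamma_k}\Big)^{-1}.$$
Multiply over $k$, and use $z_t\le c\Gamma_t/4$, $z_{s+1}=c\Gamma_s/8$, and (7):
$$\prod_{k=t}^sp_k\le\frac{2\Gamma_t}{\Gamma_s}\,e^{-\lambda}\le\frac{2e^{-\lambda}}c.\qquad∎$$
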